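\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\Ec{\mathcal E}
\def\tf{\tilde f}
\def\tg{\tilde g}
\newtheorem{Lm}{Lemma}[section]
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\title{Accelerated Method With Inexact Oracle for Composite Non-Convex Optimization Under Any Modulus of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite non-convex problems with a one-sided inexact oracle and a general proximal setup. The gradient method of Dvurechensky makes the gradient mapping small for a stepsize dictated by the smoothness of the problem. We make the stepsize a free parameter by averaging oracle answers over a ball of radius $r$, and show that this permits acceleration at every level of smoothness. For an oracle with modulus of continuity $\omega$ and initial gap $\Delta$, our method reaches accuracy $\e$ with $O(K_\omega\Delta/(\e r))$ gradient and proximal steps, up to an additive logarithm, where $K_\omega$ solves $\omega(rK^{-3/2})=\e\sqrt K$. The method is deterministic and knows neither $\omega$ nor the uncontrolled errors. For small $r$ it reduces to the gradient method. We prove a lower bound for deterministic methods that matches up to an absolute constant, for every concave $\omega$ satisfying a polylogarithmic growth condition. Finally, we show that some growth condition is necessary: for bounded gradients, the complexity is sublinear in $\Delta$.
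\end{abstract}

\section*{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in X\subseteq\Ec}\{\psi(x):=f(x)+h(x)\}.
\end{equation}
Here $X$ is closed and convex, $h$ is a simple convex function whose values can be computed, and $f$ is a possibly non-convex function known through approximate values and approximate upper quadratic bounds. We assume $\psi\ge\psi^*>-\infty$ on $X$ and write $\Delta=\psi(x_0)-\psi^*$.

Dvurechensky \cite{D} introduced this oracle as a non-convex counterpart of the one in \cite{DGN}. His main theorem \cite[Theorem 2.1]{D} bounds the gradient mapping $M(x-x^+)$, where $x^+$ is a proximal gradient step with stepsize $1/M$ and $M$ is an adaptive estimate of the smoothness constant. Making its norm at most $\e$ takes $O(M\Delta/\e^2)$ steps, which is of order $\e^{-(1+\nu)/\nu}$ for a $\nu$-H\"older gradient. Related bounds are in \cite{GLZ,NGN}. This exponent is now known to be optimal \cite{CDHS,ZLS}, so it cannot be improved as long as stationarity is certified by a single gradient.

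The standard alternative, going back to Goldstein \cite{G}, certifies stationarity by a convex combination of gradients from a ball of radius $r$. For $G$-Lipschitz functions this takes $O(\Delta G^2/(r\e^3))$ randomized calls \cite{ZLJSJ}. For smooth functions a deterministic method needs only a logarithmic factor more \cite{JKLSZ}. Constrained and composite versions are studied in \cite{LCLL,LTY,BK}. Kornowski \cite{Ko} proved a matching lower bound for zero-respecting methods in the range $\Delta/(\e r)\le cG^2/\e^2$. For unconstrained problems with an exact Lipschitz gradient, Cutkosky, Mehta and Orabona \cite{CMO} obtained $O(r^{-1/3}\e^{-5/3})$, and $O(r^{-1/2}\e^{-3/2})$ if the Hessian is Lipschitz too. We know of no published tight bound for H\"older or more general smoothness, and of no acceleration for the oracle of \cite{D}.

Our results are the following.
\begin{enumerate}
\item Theorem \ref{Th:main} extends the guarantee of \cite{D} to an arbitrary stepsize $1/M=r/\e$. It keeps the one-sided oracle, the composite term, the Bregman geometry and the inexact prox-mapping. For small $r$ it returns the complexity bounds of \cite{D}. For larger $r$, in the H\"older case, the number of gradients is of order
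\[
\frac{\Delta}{\e r}\Big(\frac{L_\nu r^\nu}{\e}\Big)^{\frac{2}{1+3\nu}},
\qquad\text{whereas \cite{D} gives}\qquad
\frac{\Delta}{\e r}\Big(\frac{L_\nu r^\nu}{\e}\Big)^{\frac1\nu}.
\]
For instance, for $\nu=1/2$ and fixed $r$ we obtain $\e^{-9/5}$, while both \cite{D} and \cite{ZLJSJ} give $\e^{-3}$. The exponent $2/(1+3\nu)$ is that of optimal \emph{convex} minimization \cite{N}.
\item The same method adapts to every modulus of continuity (Corollary \ref{Cor:mod}). Theorem \ref{Th:low} gives a matching lower bound, with an absolute constant, for every modulus that grows at least polylogarithmically.
\item For Lipschitz objectives, Theorem \ref{Th:ext} makes the dependence on $\Delta$ sublinear, also for the original criterion of \cite{D}. In particular, the number of gradients $\Delta G^2/(r\e^3)$ is not optimal when $\Delta/(\e r)$ is very large.
\end{enumerate}
We count gradients and function values separately. The number of values used by our main method carries an extra logarithmic factor, which we do not claim to be optimal.

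Section \ref{S:or} describes the oracle and Section \ref{S:alg} the method. Section \ref{S:low} proves the lower bound, and Section \ref{S:ext} treats Lipschitz objectives.

\textbf{Notation.} The space $\Ec$ is finite-dimensional, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants. A \emph{modulus} is a continuous concave non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Since $\omega(t)/t$ is non-increasing, the cases $\rho\le s$ and $\rho>s$ give
\begin{equation}\label{eq:split}
\rho\,\omega(\rho)\le s\,\omega(s)+\frac{\omega(s)}{s}\rho^2,\qquad \rho\ge0,\ s>0.
\end{equation}

\section{Inexact Oracle and Its Modulus}\label{S:or}

We recall the oracle of \cite{D}, correcting a misprinted sign.

\begin{Def}\label{D:or}
An \emph{inexact oracle} with uncontrolled error $\delta_u\ge0$ returns, for $z\in X$ and a requested accuracy $\delta>0$, a number $\tf(z,\delta)$ and a vector $\tg(z,\delta)\in\Ec^*$ such that $|f(z)-\tf(z,\delta)|\le\delta+\delta_u$ and
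\[
f(w)\le\tf(z,\delta)+\la\tg(z,\delta),w-z\ra+\frac{L(\delta)}2\|w-z\|^2+\delta+\delta_u,\qquad w\in X.
\]
\end{Def}

Put $e_\delta(z,w)=f(w)-f(z)-\la\tg(z,\delta),w-z\ra$. For $\delta\ge\delta_u$ we have
\begin{equation}\label{eq:or}
|f(z)-\tf(z,\delta)|\le2\delta,\qquad e_\delta(z,w)\le\frac{L(\delta)}2\|w-z\|^2+4\delta.
\end{equation}
We say that the oracle \emph{has modulus} $\omega$ if
\begin{equation}\label{eq:mod}
e_\delta(z,w)\le\|w-z\|\,\omega(\|w-z\|)+4\delta,\qquad z,w\in X,\ \delta\ge\delta_u.
\end{equation}
The main theorem does not assume \eqref{eq:mod}, but a modulus makes its bound explicit. Here are two examples.

\subsection{Function with Uniformly Continuous Gradient}

If $\|\nabla f(z)-\nabla f(w)\|_*\le\omega(\|z-w\|)$ on $X$, then the exact oracle has modulus $\omega$. It satisfies Definition \ref{D:or} by \eqref{eq:split}. Inequality \eqref{eq:mod} survives gradient errors of size $\delta/\operatorname{diam}X$. Being one-sided, it also survives subtracting from $f$ any convex function with computable subgradients.

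\subsection{Oracle of H\"older Type}

In \cite[Corollary 2.2]{D} the only smoothness assumption is a formula for $L(\cdot)$, which implies
\begin{equation}\label{eq:hol}
L(\delta)\le2L_\nu^{\frac2{1+\nu}}\delta^{-\frac{1-\nu}{1+\nu}},\qquad\delta>0,
\end{equation}
for some $\nu\in(0,1]$. The vector $\tg(z,\delta)$ may change with $\delta$, so \eqref{eq:mod} requires an argument.

\begin{Lm}\label{Lm:hol}
An oracle satisfying \eqref{eq:hol} has modulus $\omega(t)=\frac{14}{\nu}L_\nu t^\nu$.
\end{Lm}
\begin{proof}
Fix $\delta\ge\delta_u$ and $z\ne w$. Let $\rho=\|w-z\|$ and $e(t)=e_\delta(z,z+t(w-z)/\rho)$. Define $t_0$ by $L_\nu t_0^{1+\nu}=\delta$. By \eqref{eq:or} and \eqref{eq:hol}, $e(t)\le L_\nu t_0^{\nu-1}t^2+4\delta$. This proves \eqref{eq:mod} if $\rho\le t_0$. It also gives $e(t)/t\le6L_\nu t^\nu$ for $t_0\le t<2t_0$.

For $t_0\le t\le\rho/2$, apply \eqref{eq:or} at the point $z+t(w-z)/\rho$ with accuracy $\eta=L_\nu t^{1+\nu}\ge\delta$, to steps of length $t$ in both directions along the segment. Adding the two inequalities gives
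\[
e(2t)\le2e(t)+L(\eta)t^2+8\eta,\qquad\text{so}\qquad \frac{e(2t)}{2t}\le\frac{e(t)}t+5L_\nu t^\nu.
\]
Halving $\rho$ until it falls into $[t_0,2t_0)$, we obtain
$e(\rho)/\rho\le\big(6+\frac5{2^\nu-1}\big)L_\nu\rho^\nu\le\frac{14}\nu L_\nu\rho^\nu$.
\end{proof}

\section{Accelerated Adaptive Method for Problems with Inexact Oracle}\label{S:alg}

Let $d$ be a continuous prox-function, $1$-strongly convex on $X$, with a continuous selection of subgradients $d'$ on the set $X^0$ where they exist. We take $X^0$ to be convex, as it is in the standard setups. The Bregman divergence is
\[
V[z](u)=d(u)-d(z)-\la d'(z),u-z\ra\ge\tfrac12\|u-z\|^2 .
\]
Following \cite{D}, we call $v^+\in X^0$ a \emph{prox-mapping of $(v,g,\beta)$ with error $\eta$} if, for some $p\in\partial h(v^+)$,
\begin{equation}\label{eq:prox}
\la g+\beta[d'(v^+)-d'(v)]+p,\,u-v^+\ra\ge-\eta,\qquad u\in X.
\end{equation}
The attainable error is $\eta=\delta_{pc}+\delta_{pu}$, where we choose $\delta_{pc}>0$ and $\delta_{pu}$ is uncontrolled.

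Given $\e,r>0$, we use throughout
\[
M=\frac\e r,\qquad\theta=\frac{\e r}{20},\qquad\delta_n=\frac{\theta}{16n}.
\]

\begin{Def}\label{D:cert}
A pair $(x,\bar g)$ with $x\in X^0$ is an \emph{$(r,\e)$-certificate} if $\bar g$ is a convex combination of oracle vectors $\tg$ at points of $X$ within distance $r$ of $x$, and
\begin{equation}\label{eq:cert}
\la\bar g,u-x\ra+h(u)-h(x)+MV[x](u)\ge-\frac{\e^2}{2M},\qquad u\in X.
\end{equation}
\end{Def}

For $X=\Ec$, $h=0$ and the Euclidean setup, \eqref{eq:cert} says $\|\bar g\|\le\e$, which is Goldstein stationarity. In general, it implies that the gradient mapping built from $\bar g$ has norm at most $\e$, as we show at the end of this section.

Algorithm \ref{Alg} works in epochs of at most $K$ iterations around a center $x$. Step 3 is the usual accelerated update \cite{AT}. Convexity is replaced by a one-dimensional search, an idea that goes back to Nemirovski and is developed in \cite{NGGD,HSS}. Bisection was used for Goldstein stationarity in \cite{JKLSZ}, and treating $u_k-x$ as the decision of an online learner comes from \cite{CMO}. Our search charges a price $6\theta$ per unit of weight moved from $x$ to $u_k$. It therefore either finds a useful oracle vector or moves enough weight to guarantee descent.

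\begin{algorithm}[ht]
\caption{Accelerated Adaptive Method}\label{Alg}
\textbf{Input:} $\e,r>0$, $x_0\in X^0$, powers of two $K_0\le n_0$ with $n_0\ge2$ (by default $K_0=1$, $n_0=2$).

Set $x=x_0$, $K=K_0$, $n=n_0$. The oracle is always called with the current accuracy $\delta_n$, which we omit from the notation. Computed values are stored and reused unless stated otherwise.

\textbf{Epoch.} Compute $\tf(x)$ anew. Set $\Psi=\tf(x)+h(x)$, $y_0=u_0=x$, $s_0=0$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item If $k=0$, set $\tau_0=0$, $z_0=x$, $g_0=\tg(x)$ and go to Step 3. Otherwise define
\[
\phi(\tau)=\tf(y_k+\tau(u_k-x))+\tau\,(h(u_k)-h(x)+6\theta)
\]
on the multiples of $1/n$ in $[0,\bar\tau]$, where $\bar\tau=\frac12-s_k$. If $\phi(\bar\tau)\le\phi(0)$, start a new epoch with center $y_k+\bar\tau(u_k-x)$. If not, find by bisection $\tau_k$ with $\phi(\tau_k)\le\phi(0)<\phi(\tau_k+\frac1n)$.
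\item Set $z_k=y_k+\tau_k(u_k-x)$ and $g_k=\tg(z_k)$. Check
\begin{equation}\label{eq:fine}
\tf\big(z_k+\tfrac1n(u_k-x)\big)\le\tf(z_k)+\tfrac1n\la g_k,u_k-x\ra+\tfrac\theta n .
\end{equation}
If this fails, double $n$, discard the values of $\phi$, recompute $\tf(y_k)$ and return to Step 1.
\item Let $u_{k+1}$ be a prox-mapping of $(u_k,g_k,MK)$ with $\delta_{pc}=\theta/2$. Set
\[
y_{k+1}=z_k+\tfrac1K(u_{k+1}-u_k),\qquad s_{k+1}=s_k+\tau_k.
\]
\item Check
\begin{equation}\label{eq:coarse}
\tf(y_{k+1})\le\tf(z_k)+\la g_k,y_{k+1}-z_k\ra+\tfrac M2\|u_{k+1}-u_k\|^2+\tfrac{3\theta}{4K}.
\end{equation}
If this fails, double $K$, set $n=\max\{n,K\}$ and start a new epoch with the same center.
\item If $\tf(y_{k+1})+h(y_{k+1})\le\Psi-\theta$, start a new epoch with center $y_{k+1}$.
\end{enumerate}
\textbf{Output:} if all $K$ iterations pass without starting a new epoch, return $x$ and $\bar g=\frac1K\sum_{k<K}g_k$.
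\end{algorithm}

We need two lemmas. The first is the standard three-point inequality.

\begin{Lm}\label{Lm:3}
Let \eqref{eq:prox} hold and let $\ell(u)=\la g,u\ra+h(u)+{\rm const}$. Then, for all $u\in X$,
\[
\ell(v^+)+\beta V[v](v^+)\le\ell(u)+\beta\big(V[v](u)-V[v^+](u)\big)+\eta .
\]
\end{Lm}
\begin{proof}
In \eqref{eq:prox} use $\la p,u-v^+\ra\le h(u)-h(v^+)$ and the identity
$\la d'(v^+)-d'(v),u-v^+\ra=V[v](u)-V[v^+](u)-V[v](v^+)$.
\end{proof}

\begin{Lm}\label{Lm:ep}
Let $\delta_{pu}\le\theta/2$. Consider an epoch with center $x$, as long as the current $n$ satisfies $\delta_n\ge\delta_u$. Put $\ell_k(u)=\la g_k,u-x\ra+h(u)-h(x)$.
\begin{enumerate}
\item[(a)] The points of Steps 1--2 of iteration $k$ are convex combinations of $u_0,\dots,u_k$, and $y_{k+1}$ is a convex combination of $u_0,\dots,u_{k+1}$.
\item[(b)] If iterations $0,\dots,k-1$ pass without starting a new epoch, then $\|u_k-x\|\le r$ and
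\begin{equation}\label{eq:key}
MV[u_k](u)\le\frac1K\sum_{i<k}\ell_i(u)+MV[x](u)+10\theta,\qquad u\in X.
\end{equation}
\item[(c)] If Step 1 or Step 5 moves the center to $w$, then $\psi(w)\le\psi(x)-\frac78\theta$.
\end{enumerate}
\end{Lm}
\begin{proof}
By induction,
\[
y_k=x+\sum_{i<k}\tau_i(u_i-x)+\frac1K(u_k-x),\qquad s_k=\sum_{i<k}\tau_i .
\]
For $K\ge2$ the weights, including a trial $\tau\le\bar\tau$, sum to at most $\frac12+\frac1K\le1$. For $K=1$ there is no search and $y_1=u_1$. This proves (a). By convexity,
\[
H_k:=h(x)+\sum_{i<k}\tau_i(h(u_i)-h(x))+\frac1K(h(u_k)-h(x))\ge h(y_k).
\]
In the same way, $h(y_k+\tau(u_k-x))\le H_k+\tau(h(u_k)-h(x))$ for every trial $\tau$.

Define the potential
\[
P_k=\tf(y_k)+H_k+6\theta s_k-\Psi,\qquad P_0=0,
\]
using the first computed value of $\tf(y_k)$. Let $\zeta_k$ be the total change of this value due to recomputations in Step 2. By \eqref{eq:or}, passing from $n$ to $2n$ changes it by at most $3\delta_n$. Hence
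\[
\sum_k|\zeta_k|\le3(\delta_2+\delta_4+\delta_8+\cdots)\le\theta/4.
\]
Combining $\phi(\tau_k)\le\phi(0)$ with \eqref{eq:coarse}, and then applying Lemma \ref{Lm:3} with $\eta=\theta$, we get for all $u\in X$
\begin{align}
P_{k+1}-P_k&\le\zeta_k+\frac1K\Big[\ell_k(u_{k+1})-\ell_k(u_k)+MKV[u_k](u_{k+1})+\frac{3\theta}4\Big]\notag\\
&\le\zeta_k+M\big(V[u_k](u)-V[u_{k+1}](u)\big)+\frac1K\Big[\ell_k(u)-\ell_k(u_k)+\frac{7\theta}4\Big].\label{eq:step}
\end{align}
This also holds for $k=0$, where $z_0=y_0$.

We have $\ell_0(u_0)=0$. For $k\ge1$, the choice of $\tau_k$ and \eqref{eq:fine} give
\[
0<\phi(\tau_k+\tfrac1n)-\phi(\tau_k)\le\tfrac1n\big(\ell_k(u_k)+7\theta\big).
\]
Thus $-\ell_k(u_k)\le7\theta$, and summing \eqref{eq:step} yields
\[
P_k+MV[u_k](u)\le\frac1K\sum_{i<k}\ell_i(u)+MV[x](u)+9\theta .
\]
If Step 5 did not end the epoch, then $P_k\ge\tf(y_k)+h(y_k)-\Psi>-\theta$, which gives \eqref{eq:key}. Taking $u=x$ there gives $\frac M2\|u_k-x\|^2\le10\theta=\frac M2r^2$. This proves (b).

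For (c), take $u=u_k$ in \eqref{eq:step} to get $P_{k+1}-P_k\le\zeta_k+\frac{7\theta}{4K}$. Hence $P_k+\zeta_k\le2\theta$ for all $k$. If Step 1 moves the center to $w$, then
\[
\tf(w)+h(w)-\Psi\le\phi(\bar\tau)-6\theta\bar\tau+H_k-\Psi\le P_k+\zeta_k-3\theta\le-\theta .
\]
In Step 5 the same bound holds by definition. The two values $\tf(w)$ and $\tf(x)$ have total error at most $4\delta_2=\theta/8$, and (c) follows.
\end{proof}

We can now prove the main result.

\begin{Th}\label{Th:main}
Let $f$ have an inexact oracle. Let $K_*\le n_*$ be powers of two with $K_*\ge K_0$ and $n_*\ge n_0$. Assume that $\delta_u\le\delta_{n_*}$, $\delta_{pu}\le\theta/2$ and, for all $z,w\in X$,
\begin{align}
e_{\delta_{n_*}}(z,w)&\le\frac{Mn_*}{80}\|w-z\|^2+\frac\theta{2n_*},\label{eq:N}\\
e_{\delta_n}(z,w)&\le\frac{MK_*^2}2\|w-z\|^2+\frac\theta{2K_*}\quad\text{for all powers of two }n\in[\max\{2,K_*\},n_*].\label{eq:K}
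\end{align}
Then Algorithm \ref{Alg} returns an $(r,\e)$-certificate after at most
\begin{equation}\label{eq:bound}
N=\Big(\frac{23\Delta}{\e r}+2\Big)K_*+\log_2\frac{n_*}{n_0}
\end{equation}
evaluations of $\tg$, at most $N$ prox-mappings, and at most $N(1+\log_2n_*)$ evaluations of $\tf$.
\end{Th}
\begin{proof}
We show by induction along the run that $K\le K_*$ and $n\le n_*$. While this holds, Lemma \ref{Lm:ep} applies. Always $K\le n$, and the two values in each check have total error at most $4\delta_n=\frac\theta{4n}$.

Suppose $n=n_*$. Since $\|u_k-x\|\le r$ and $Mr^2=20\theta$, inequality \eqref{eq:N} bounds the linearization error in \eqref{eq:fine} by $\frac\theta{4n}+\frac\theta{2n}$. So \eqref{eq:fine} holds. Suppose $K=K_*$. Since $K(y_{k+1}-z_k)=u_{k+1}-u_k$, inequality \eqref{eq:K} implies \eqref{eq:coarse}. Finally, the assignment $n=\max\{n,K\}$ preserves $n\le n_*$ because $K_*\le n_*$. This completes the induction.

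By Lemma \ref{Lm:ep}(c), at most $8\Delta/(7\theta)\le23\Delta/(\e r)$ epochs move the center. Each of them, and the final epoch, has at most $K_*$ iterations. The epochs ended in Step 4 have at most $1+2+\dots+K_*/2\le K_*$ iterations together. Step 2 causes at most $\log_2(n_*/n_0)$ repetitions. So Step 1 is entered at most $N$ times. Each entry leads to at most one vector $\tg$, one prox-mapping and $2+\log_2(n_*/2)$ values.

In the final epoch, $\|z_k-x\|\le r$ for all $k$ by Lemma \ref{Lm:ep}(a),(b). Inequality \eqref{eq:key} with $k=K$ implies \eqref{eq:cert}, because $10\theta=\e^2/(2M)$.
\end{proof}

Conditions \eqref{eq:N} and \eqref{eq:K} ask for no more smoothness than \cite[Theorem 2.1]{D}. That theorem assumes that, for all $c_1,c_2>0$, some $i\ge0$ satisfies $2^ic_1\ge L(c_2/(2^ic_1))$. With $c_1=M/20$, $c_2=c_1\theta/32$ and $n_*=2^{i+1}$, this reads $L(\delta_{n_*})\le Mn_*/40$, which implies \eqref{eq:N} by \eqref{eq:or}. In turn, \eqref{eq:N} implies \eqref{eq:K} with $K_*=n_*$. That choice gives the complexity of the gradient method. The gain is that a much smaller $K_*$ usually works. Define
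\begin{equation}\label{eq:Kom}
K_\omega=\min\big\{K\in[1,\infty):\ \omega(rK^{-3/2})\le\e\sqrt K\big\}.
\end{equation}

\begin{Cor}\label{Cor:mod}
Let the oracle have modulus $\omega$, and let $t\in(0,r]$ satisfy $\omega(t)\le\e/80$. Assume $\delta_u\le\e t/640$ and $\delta_{pu}\le\e r/40$. Then, with the default $K_0$ and $n_0$, Theorem \ref{Th:main} holds with $n_*\le2r/t$ and
\[
N\le392\Big(\frac{23\Delta}{\e r}+2\Big)K_\omega+\log_2\frac rt .
\]
\end{Cor}
\begin{proof}
For any $n_*\ge r/t$ with $\delta_{n_*}\ge\delta_u$, inequalities \eqref{eq:mod} and \eqref{eq:split} with $s=r/n_*$ give \eqref{eq:N}. Take the power of two $n_*\in(r/t,2r/t]$. Then $\delta_{n_*}\ge\e t/640\ge\delta_u$.

Let $K\ge196K_\omega$ and $s=rK^{-3/2}/6$. Then $\omega(s)\le\e\sqrt{K_\omega}\le\e\sqrt K/14$, so
\[
s\,\omega(s)\le\frac\theta{4K},\qquad\frac{\omega(s)}s\le\frac{MK^2}2 .
\]
Also $4\delta_n\le\frac\theta{4K}$ for $n\ge K$. Hence \eqref{eq:mod} and \eqref{eq:split} give \eqref{eq:K} for this $K$. Let $K_*$ be the smaller of $n_*$ and the power of two in $[196K_\omega,392K_\omega)$.
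\end{proof}

\begin{Cor}\label{Cor:hol}
Let \eqref{eq:hol} hold and put $t=\min\{r,(\nu\e/(1120L_\nu))^{1/\nu}\}$. If $\delta_u\le\e t/640$ and $\delta_{pu}\le\e r/40$, then
\[
N\le C\Big(1+\frac\Delta{\e r}\Big)\Big(1+\frac{L_\nu r^\nu}{\nu\e}\Big)^{\frac2{1+3\nu}}+\log_2\frac rt .
\]
\end{Cor}
\begin{proof}
For $\omega(t)=At^\nu$ we have $K_\omega=\max\{1,(Ar^\nu/\e)^{2/(1+3\nu)}\}$. Apply Lemma \ref{Lm:hol} and Corollary \ref{Cor:mod}.
\end{proof}

We add three remarks. First, the theorem contains the complexity bounds of \cite{D}. Suppose $r$ is so small that $M\ge20L(\e^2/(640M))$. Then $n_*=2$ and $K_*=1$ satisfy \eqref{eq:N} and \eqref{eq:K}. The algorithm performs plain proximal gradient steps, and $\bar g=\tg(x)$ is a single oracle answer. By Lemma \ref{Lm:ep}(b), it reaches $\|M(x-u_1)\|\le\e$ within $23M\Delta/\e^2+2$ steps.

Second, acceleration does not increase the order of sensitivity to errors. If $L(\delta)\equiv L$ and $M\le L$, we need $\delta_u\le c\e^2/L$, as in \cite{D}. The condition on the prox-mapping improves from $\delta_{pu}\le c\e^2/L$ to $\delta_{pu}\le c\e^2/M$. The form of the condition on $\delta_u$ in Corollary \ref{Cor:mod} is necessary. Indeed, take $X=\Ec$ Euclidean and $f=h=0$. If $\omega(t')\ge2\e$ and $\delta_u\ge2\e t'$, a constant answer $\tg$ of norm $2\e$ satisfies \eqref{eq:mod}, and then no certificate exists.

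Third, the additive logarithm in \eqref{eq:bound} is only the cost of not knowing $n_*$. It vanishes for $n_0=n_*$.

It remains to relate Definition \ref{D:cert} to the usual criteria. Let $x^+$ be the exact prox-mapping of $(x,\bar g,M)$. Lemma \ref{Lm:3} with $u=x$ and \eqref{eq:cert} with $u=x^+$ give $MV[x^+](x)\le\e^2/(2M)$. Hence
\[
\|M(x-x^+)\|\le\e .
\]
Suppose also that $V[x](u)\le\frac\Omega2\|u-x\|^2$. Apply \eqref{eq:cert} at the point of the segment $[x,u]$ at distance $\min\{r,\|u-x\|\}$ from $x$. By convexity of $h$, we obtain the approximate optimality condition
\[
\la\bar g,u-x\ra+h(u)-h(x)\ge-\tfrac{1+\Omega}2\,\e\max\{r,\|u-x\|\},\qquad u\in X.
\]

\section{Lower Complexity Bound}\label{S:low}

In this section the setup is Euclidean, $X=\Ec$, $h=0$, $x_0=0$, and the oracle is exact. At each call, a method asks either for the value alone or for the value and the gradient.

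\begin{Th}\label{Th:low}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\omega$ be a modulus, let $\Delta\ge C_0\e r$, and assume
\begin{equation}\label{eq:grow}
\omega(sr)\ge C_0\,\e\ln^3(2s)\qquad\text{for }1\le s\le\frac\Delta{\e r}.
\end{equation}
Fix any integer $Q$ and let the dimension be sufficiently large. Consider a deterministic method that makes at most $Q$ calls, fewer than $c_0K_\omega\Delta/(\e r)$ of which ask for a gradient. Then there is a function $f$ with
\[
\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|),\qquad f(0)-\inf f\le\Delta,
\]
such that every convex combination of gradients within distance $r$ of the output has norm greater than $\e$.
\end{Th}

With Corollary \ref{Cor:mod} and the third remark, this shows that under these assumptions the dimension-free deterministic gradient complexity is $\Theta(K_\omega\Delta/(\e r))$. For $\omega(t)=L_\nu t^\nu$, condition \eqref{eq:grow} holds for all $\Delta$ once $L_\nu r^\nu\ge C\e/\nu^3$.

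We follow the scheme of \cite{CDHS}, in which coordinates are revealed one at a time. The hard function has $T$ blocks, each hidden behind a shifted median, as in \cite{Ko}. A chain of such blocks would have gradients of size $\sqrt T$, too large for a general modulus. We arrange the blocks in a binary tree instead. A different recursive construction is used in \cite{ZLS} for the single-gradient criterion.

\subsection{One Block}

Let $K$ be odd and $\mathbf 1=(1,\dots,1)\in\R^K$. Let $\xi_1,\dots,\xi_K$ be independent, with density $\pi(s)$ proportional to $(1-25s^2)_+^3$. For $z\in\R^K$ define
\[
q_0(z)=\mathop{\rm median}_{1\le i\le K}\big(\sqrt Kz_i+i/K\big),\qquad q(z)=\mathbb E\,q_0(z+K^{-3/2}\xi).
\]

\begin{Lm}\label{Lm:q}
The function $q$ is $C^2$, with $\|\nabla q\|\le\sqrt K$, $\|\nabla^2q\|\le CK^2$ and $q(z+s\mathbf 1/\sqrt K)=q(z)+s$. If $z$ has fewer than $K/2$ non-zero entries, then $q(z)\in[0,2]$. For every $z$, at most one index $i$ has both $z_i=0$ and $\partial_iq(z)\ne0$.
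\end{Lm}
\begin{proof}
The function $q_0$ is $\sqrt K$-Lipschitz and satisfies the shift identity, and $q$ inherits both properties. Differentiating the convolution gives, for unit vectors $v,w$,
\[
\la\nabla^2q(z)v,w\ra=-K^{3/2}\,\mathbb E\Big[\la\nabla q_0(z+K^{-3/2}\xi),v\ra\sum_iw_i\frac{\pi'(\xi_i)}{\pi(\xi_i)}\Big].
\]
The variables $\pi'(\xi_i)/\pi(\xi_i)$ are independent and centered, with finite variance. The Cauchy--Schwarz inequality gives the Hessian bound.

The perturbation moves each argument of the median, and so the median itself, by at most $1/(5K)$. If more than half of the $z_i$ vanish, then more than half of the perturbed arguments lie in $[0,2]$, and so does their median. Now let $z_i=0$ and $|i/K-q_0(z)|\ge1/(2K)$. Near $z$, and for every $\xi$, the $i$-th perturbed argument differs from the median. So $\partial_iq(z)=0$. At most one index has $|i/K-q_0(z)|<1/(2K)$.
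\end{proof}

\subsection{Tree of Blocks}

Fix smooth non-decreasing functions $\sigma,a,b\ge0$ on $\R$, with compactly supported derivatives, such that
\begin{itemize}
\item $\sigma'=1$ on $[-3,6]$;
\item $a=0$ on $(-\infty,3]$ and $a=1$ on $[4,\infty)$;
\item $b=0$ on $(-\infty,0]$, $b'=1$ on $[1,6]$, and $b\le7$.
\end{itemize}
Put $\lambda_k=9\cdot2^k/(k+3)^2$, so that $\lambda_0=1$ and $\frac98\le\lambda_k/\lambda_{k-1}\le2$. Set
\[
a_k(s)=a(s/\lambda_k),\quad b_k(s)=\lambda_kb(s/\lambda_k),\quad B_0=2\sup\sigma,\quad B_k=2B_{k-1}+14\lambda_k .
\]
Since $\sum_k\lambda_k2^{-k}<\infty$, we have $B_k\le C2^k$.

Let $T=2^m$ and $x=(y,z^1,\dots,z^T)$, with $y\in\R^T$ and $z^j\in\R^K$. We attach functions $\varphi_I$ and $R_I$ to each dyadic interval $I\subseteq\{1,\dots,T\}$. We say that $I$ has height $k$ if $|I|=2^k$. For $I=\{j\}$, let
\[
R_I=\varphi_I=\sigma(y_j)+\sigma\big(q(z^j)-y_j\big).
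\]
For $I$ of height $k\ge1$, let $I'$ and $I''$ be its left and right halves, with last elements $t$ and $j$ respectively. Let
\begin{align*}
\varphi_I&=b_k(y_t)+b_k(y_j)+B_{k-1}a_k(y_t),\\
R_I&=\varphi_I+(1-a_k(y_t))R_{I'}+a_k(y_t)R_{I''}.
\end{align*}
By induction, $0\le R_I\le B_k$. Finally, with $y_-=\max\{-y,0\}$ taken entrywise, put
\[
F(x)=W(y)-R_{\{1,\dots,T\}}(x),\qquad W(y)=\sqrt{1+\|y_-\|^2}.
\]
Unrolling the recursion gives $R_{\{1,\dots,T\}}=\sum_Ip_I\varphi_I$. Here $p_I$ is the product, over the ancestors of $I$, of the corresponding factors $1-a_l(y_t)$ or $a_l(y_t)$.

\begin{Lm}\label{Lm:F}
There is an absolute constant $C_1\ge1$ such that the following holds.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le C_1T$ and, with $s=\|x-x'\|$,
\[
\|\nabla F(x)-\nabla F(x')\|\le C_1\min\{\sqrt K,K^2s\}+
\begin{cases}0,&s\le1,\\ C_1\ln^3(2\min\{s,T\}),&s>1.\end{cases}
\]
\item[(b)] If $y_T=0$, every convex combination of gradients of $F$ in the unit ball around $x$ has norm greater than $1/6$.
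\item[(c)] Let $S$ consist of the coordinates $y_l,z^l$ for $l<j$ and of fewer than $K/2$ coordinates of $z^j$. If $x$ is supported in $S$, then $\nabla F(x)$ is supported in $S$ and at most one more coordinate, which belongs to $z^j$.
\end{enumerate}
\end{Lm}
\begin{proof}
(a) The gap is at most $B_m$, since $W\ge W(0)$. Let $R^{(k)}$ be the sum of $p_I\varphi_I$ over the intervals of height $k$. It is obtained from these $\varphi_I$ by forming mixtures $(1-a_l)U'+a_lU''$ at heights $l=k+1,\dots,m$. Suppose the values, gradients and Hessians of $U',U''$ are bounded by $A_0,A_1,A_2$. By the product rule, those of the mixture are bounded by
\[
A_0,\qquad A_1+CA_0/\lambda_l,\qquad A_2+CA_1/\lambda_l+CA_0/\lambda_l^2 .
\]
Since $\sum_{l>k}1/\lambda_l\le8/\lambda_k$, all the mixtures together obey the same bounds, with $\lambda_k$ in place of $\lambda_l$ and a larger $C$.

For $\varphi_I$ of height $0$, Lemma \ref{Lm:q} gives $(A_0,A_1,A_2)=C(1,\sqrt K,K^2)$. For height $k\ge1$ we can take $C(2^k,k^2,k^2/\lambda_k)$, because $2^k/\lambda_k\le Ck^2$. So the same triples, up to constants, bound $R^{(k)}$. The map $\nabla W$ is $1$-Lipschitz and bounded by $1$. Therefore
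\[
\|\nabla F(x)-\nabla F(x')\|\le C\min\{\sqrt K,K^2s\}+C\sum_{k=1}^mk^2\min\{1,s/\lambda_k\}.
\]
Recall that $\lambda_k\ge(9/8)^k$. For $s\le1$ the sum is at most $Cs$ and is absorbed by the first term. For $s>1$ it is at most both $m^3$ and $C\ln^3(2s)$.

(b) Let $v_i$ be the vector with $y_i=1$, $z^i=\mathbf 1/\sqrt K$ and all other entries zero. These vectors are orthogonal and have norm $\sqrt2$. Write $\mathcal D_i$ for the derivative along $v_i$. By the shift identity, $\mathcal D_jR_{\{j\}}=\sigma'(y_j)\ge0$. For height $k\ge1$, with $a_k=a_k(y_t)$,
\[
\mathcal D_iR_I=\mathcal D_i\big[b_k(y_t)+b_k(y_j)\big]+(B_{k-1}+R_{I''}-R_{I'})\mathcal D_ia_k+(1-a_k)\mathcal D_iR_{I'}+a_k\mathcal D_iR_{I''}.
\]
By induction, all four terms are non-negative. Also $\mathcal D_iW\le0$.

Suppose first that $\|y_-\|\ge2$. Put $w=y_-/\|y_-\|$ and $v=\sum_iw_iv_i$. At any point $x'$ of the unit ball around $x$,
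\[
\la\nabla F(x'),v\ra\le-\frac{\la y'_-,w\ra}{W(y')}\le-\frac{\|y_-\|-1}{\|y_-\|+2}\le-\frac14 .
\]

Otherwise all $y_i>-2$. We claim that, if $I$ has height $k$ and its last element $j$ satisfies $y_j\le5\lambda_k$, then some $i\in I$ has $\mathcal D_iR_I\ge1$ on the whole ball. For $k=0$ this follows from the choice of $\sigma$. Let $k\ge1$. If $y_t$ or $y_j$ lies in $[2\lambda_k,5\lambda_k]$, the corresponding $b_k'$ equals $1$ on the ball, and the claim holds. If not, then $y_j<2\lambda_k\le5\lambda_{k-1}$, and there are two cases.
\begin{itemize}
\item If $y_t<2\lambda_k$, then $a_k=0$ on the ball, and we apply the claim to $I'$.
\item If $y_t>5\lambda_k$, then $a_k=1$ on the ball, and we apply the claim to $I''$.
\end{itemize}
Since $y_T=0$, the claim applies to the root. It gives $v=v_i$ with $\la\nabla F,v\ra\le-1$ on the ball.

In both situations $\|v\|=\sqrt2$, so every convex combination has norm at least $1/(4\sqrt2)>1/6$.

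(c) For $l>j$, the weight $p_{\{l\}}$ contains a factor $a_k(y_{l-1})=0$. Moreover $a_k'(0)=b_k'(0)=0$, and $\partial W/\partial y_l=0$ when $y_l=0$. So, in the coordinates $y_l,z^l$ with $l\ge j$, the gradient of $F$ equals $-p_{\{j\}}\nabla\varphi_{\{j\}}$. By Lemma \ref{Lm:q}, $\partial\varphi_{\{j\}}/\partial y_j=\sigma'(0)-\sigma'(q(z^j))=0$, and at most one zero coordinate of $z^j$ has a non-zero partial derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:low}]
Take $C_0=12C_1/\ln^32$. Let $T$ be the largest power of two not exceeding $\Delta/(6C_1\e r)$. Let $K$ be the largest odd integer not exceeding $\max\{1,K_\omega/(12C_1)^2\}$. Then $KT/2\ge c_0K_\omega\Delta/(\e r)$ for a suitable $c_0$. Moreover,
\begin{equation}\label{eq:choice}
\omega(rK^{-3/2})\ge12C_1\e\sqrt K .
\end{equation}
For $K=1$ this is \eqref{eq:grow} with $s=1$. For $K>1$ we have $K_\omega>1$, so equality holds in \eqref{eq:Kom}, and the left side is at least $\e\sqrt{K_\omega}$.

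Let $f(x)=6\e rF(U^\top x/r)$, where $U$ has orthonormal columns. Its gap is at most $\Delta$. After multiplication by $6\e$, each of the two terms in Lemma \ref{Lm:F}(a) is at most $\omega(sr)/2$. For the first term this follows from \eqref{eq:choice} and concavity, and for the second from \eqref{eq:grow}. So $\nabla f$ has modulus $\omega$.

We choose $U$ while the method runs. We keep a set $S$ as in Lemma \ref{Lm:F}(c), initially empty with $j=1$. The column of a coordinate is fixed when it enters $S$, orthogonally to all earlier columns and all queries made so far. The remaining columns are fixed at the end, orthogonally to the output as well. Dimension $T(K+1)+Q+1$ suffices. Thus $U^\top x$ is supported in the current $S$ for every query $x$ and for the output.

A value is determined by the columns already fixed. A gradient requires adding at most one coordinate of $z^j$ to $S$. Once $S$ contains more than $K/2$ coordinates of $z^j$, we add all of $z^j$ and $y_j$ to $S$ and increase $j$. Each such stage takes more than $K/2$ gradient calls. So the coordinate $y_T$ is not in $S$ when the method stops, and Lemma \ref{Lm:F}(b) completes the proof.
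\end{proof}

\section{Extrapolation for Lipschitz Objectives}\label{S:ext}

For a bounded modulus, condition \eqref{eq:grow} fails when $\Delta$ is very large. We show that the complexity then really is sublinear in $\Delta$. The reason is that a long path of steady descent of a Lipschitz function is almost straight at most scales, so parts of it can be guessed. The orthogonality argument below is familiar from quantitative differentiation; see, e.g., \cite{BJLPS}.

Let the norm be Euclidean, let $\psi$ be $G$-Lipschitz on $X$, and let its values be exact. A \emph{$(D,\rho)$-routine} is a procedure that, given any $x\in X$, either stops with an answer or returns $y\in X$ with $\|y-x\|\le\rho$ and $\psi(y)\le\psi(x)-D$. Plain repetition stops after at most $\Delta/D+1$ calls.

\begin{Lm}\label{Lm:ext}
Let $\eta\in(0,1)$ and let $J>32(G\rho/(\eta D))^2$ be an integer. A $(D,\rho)$-routine $\mathcal A_0$ can be turned into a $((1-\eta)2^JD,2^J\rho)$-routine. The new routine calls $\mathcal A_0$ at most $2^J$ times, and at most $\frac782^J$ times in any run that does not stop.
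\end{Lm}
\begin{proof}
Define $\mathcal A_{i+1}(x)$ as follows. Compute $y=\mathcal A_i(x)$ and the projection $w$ of $2y-x$ onto $X$. If $\psi(w)\le\psi(y)-(1-\eta)2^iD$, return $w$. Otherwise return $z=\mathcal A_i(y)$. By induction, $\mathcal A_i$ is a $((1-\eta)2^iD,2^i\rho)$-routine.

Divide a completed run of $\mathcal A_J$ into $2^J$ slots. A call of $\mathcal A_0$ fills one slot, to which we assign its displacement. A point $w$ accepted by $\mathcal A_{i+1}$ fills $2^i$ \emph{free} slots, each with displacement $2^{-i}(w-y)$. All displacements have norm at most $\rho$.

Suppose fewer than $2^J/8$ slots are free, and fix $i<J$. For at least half of the dyadic intervals of length $2^{i+1}$, at most half of the slots in the right half are free. Such an interval corresponds to a call of $\mathcal A_{i+1}$ that rejected $w$ and obtained $\psi(z)\le\psi(y)-(1-\eta/2)2^iD$. Hence
\[
\|(z-y)-(y-x)\|\ge\|z-w\|\ge\frac{\psi(w)-\psi(z)}G\ge\frac{\eta2^iD}{2G}.
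\]
So the mean displacements over the two halves differ by at least $\eta D/(2G)$. By orthogonality of the Haar system, the mean squared displacement over all slots is at least $\frac J2(\eta D/(4G))^2>\rho^2$. This is a contradiction.
\end{proof}

\begin{Th}\label{Th:ext}
Given a $(D,\rho)$-routine, let $\kappa\ge\max\{1,G\rho/D\}$ and $T\ge\max\{1,\Delta/D\}$. Using in addition only values of $\psi$ and projections onto $X$, one obtains an answer after at most
\[
2T(7/8)^m+\sqrt T,\qquad m=\Big\lfloor\Big(\frac{\log_2T}{1026\,\kappa^2}\Big)^{1/3}\Big\rfloor,
\]
calls of the routine.
\end{Th}
\begin{proof}
For $m=0$ use plain repetition. Otherwise apply Lemma \ref{Lm:ext} $m$ times, with $\eta=1/(2m)$ and $J=\lfloor513m^2\kappa^2\rfloor$. This is allowed because $(1-\eta)^m\ge\frac12$, so the ratio $G\rho/D$ never exceeds $2\kappa$. A completed run of the resulting routine decreases $\psi$ by at least $2^{mJ}D/2$ and makes at most $(7/8)^m2^{mJ}$ original calls. We repeat it until it stops. The completed runs make at most $2T(7/8)^m$ calls in total, and the last run makes at most $2^{mJ}\le\sqrt T$.
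\end{proof}

\begin{Cor}
Let $G\ge\e$, let the oracle and the prox-mapping be exact, and put
\[
\Gamma(T)=T\exp\big(-c\,(\e^2G^{-2}\ln T)^{1/3}\big).
\]
\begin{enumerate}
\item[(a)] Let $\nabla f$ be $L$-Lipschitz, let $\psi$ be $G$-Lipschitz on $X$, and let $L\Delta\ge\e^2$. A point whose proximal gradient step $x^+$ with stepsize $1/L$ satisfies $\|L(x-x^+)\|\le\e$ can be found with $O(\Gamma(L\Delta/\e^2))$ gradients.
\item[(b)] Let $X=\Ec$, $h=0$, $\Delta\ge\e r$, and let $\nabla f$ have a known modulus $\omega\le G$. An $(r,\e)$-certificate can be found with $O(G^2\e^{-2}\,\Gamma(\Delta/(\e r)))$ gradients.
\end{enumerate}
\end{Cor}
\begin{proof}
(a) Stop if $\|L(x-x^+)\|\le\e$. Otherwise move the distance $\e/L$ towards $x^+$. Lemma \ref{Lm:3} gives $\la\nabla f(x),x^+-x\ra+h(x^+)-h(x)\le-L\|x^+-x\|^2$. By convexity of $h$ and smoothness of $f$, the move decreases $\psi$ by at least $\e\|x^+-x\|-\e^2/(2L)\ge\e^2/(2L)$. Apply Theorem \ref{Th:ext} to this $(\e^2/(2L),\e/L)$-routine.

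(b) Since $f$ is bounded below, $\inf\|\nabla f\|=0$. Hence $f$ is $G$-Lipschitz. Also $K_\omega\le G^2/\e^2$. Run one epoch of Algorithm \ref{Alg} with the power of two $K\in[196G^2/\e^2,392G^2/\e^2)$ and with a power of two $n\ge K$ such that $\omega(r/n)\le\e/80$. By the proofs of Corollary \ref{Cor:mod} and Theorem \ref{Th:main}, no check fails. Moreover, $\|u_{k+1}-u_k\|=\|g_k\|/(MK)\le r$. By Lemma \ref{Lm:ep}, the epoch is a $(\frac78\theta,2r)$-routine that uses at most $K$ gradients and whose answer is a certificate. Apply Theorem \ref{Th:ext}.
\end{proof}

The gain appears only for astronomically large $T=\Delta/(\e r)$, but it shows where the linear bound ends. Take $\omega(t)=\min\{G,Lt\}$ with $L$ large, so that $K_\omega=G^2/\e^2$. The count of $\Delta G^2/(r\e^3)$ gradients is optimal for deterministic methods when $T\ge C_0$ and $G/\e\ge C_0\ln^3(2T)$. It is not optimal when $G/\e=o(\sqrt{\ln T})$.

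\section*{Conclusion}

Averaging oracle answers over a ball allows acceleration for problem \eqref{eq:prob} with no smoothness assumption beyond those made for the gradient method in \cite{D}. One deterministic method adapts to every modulus of continuity and tolerates oracle errors of the same order as the gradient method. Under the growth condition \eqref{eq:grow}, its number of gradients is optimal among deterministic methods, up to an absolute constant and an additive logarithm. For Lipschitz objectives, where that condition eventually fails, the dependence on the initial gap is sublinear. We have not determined its exact order.

\end{document}
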